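# Rectangular random Toeplitz matrices with two moments or fewer

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that an $N\times n$ Toeplitz matrix ($N\ge n\ge 2$) generated by independent centered random variables of variance at most one has expected operator norm at most $\sqrt N+C\sqrt{n\log n}$, with $C$ absolute. This confirms an upper bound conjectured by Adamczak. For i.i.d. centered entries, assumed only to be integrable, we determine the expected norm up to absolute constants. Finally, for i.i.d. entries with an arbitrary law and $N\gg n\log n$, we show that after subtraction of the sample mean the matrix is with high probability close to a multiple of an isometry, uniformly in the law.

## 1 Introduction

**Background on random Toeplitz matrices.** Interest in Toeplitz matrices with independent diagonals goes back to a question of Bai [3]. For square symmetric matrices with standardized subgaussian entries, Meckes [9] found that the operator norm has order $\sqrt{n\log n}$. Adamczak [1] derived the upper bound from second moments alone. Sen and Virág [15] identified the limiting constant when the $p$-th moments are bounded for some $p>2$.

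The rectangular case was treated by Adamczak [2]. Let $T$ be an $N\times n$ Toeplitz matrix, $N\ge n$, generated by independent centered variables of variance one with $\|X_i\|_p\le L$ for some $p>2$. The main theorem of [2] states that

$$\mathbb E\|T\|\le C_pL\big(\sqrt N+\sqrt{n\log n}\big), \tag{1}$$

and that $N^{-1/2}T$ distorts Euclidean lengths by at most $1\pm\varepsilon$, with probability at least $1-\delta$, once $N>C_{L,p,\delta,\varepsilon}\,n\log n$. The constant $C_p$ blows up as $p\to2$. For $p=2$ Adamczak obtained the bound $C(\sqrt N+(Nn)^{1/4}\sqrt{\log n})$ and conjectured that the order in (1) remains valid.

More recently Onatski [12], still assuming $p>2$, found the exact asymptotics of $\|T\|$ when $N/n=o(\log^\beta N)$ for some $\beta<1$. Onatski and Kargin [13] showed that for Gaussian entries the least singular value is $o(\sqrt N)$ in probability when $N/n$ has a finite limit. For infinite variance, the closest results we know concern suprema of random trigonometric series with stable or regularly varying coefficients [8, 10].

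Here we prove the conjecture, and then go below two moments in both parts of Adamczak's theorem.

**Notation and the main results.** Throughout, $N\ge n\ge2$. Norms of wide matrices are covered by transposition. Put $I=\{1-n,\dots,N-1\}$ and $M=|I|=N+n-1$, so that $N\le M\le 2N$. For $a\in\mathbb R^I$ let

$$T(a)=[a_{i-j}]_{1\le i\le N,\,1\le j\le n}.$$

Given a random vector $X=(X_i)_{i\in I}$ we write $T=T(X)$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{HS}$ stand for the Euclidean, operator and Hilbert–Schmidt norms. The letters $c,C$ denote positive absolute constants, not necessarily the same each time, and $A\asymp B$ means $cB\le A\le CB$.

**Theorem 1.1.** *Let $(X_i)_{i\in I}$ be independent and centered. Suppose that $\sigma,\tau>0$ satisfy*

$$\sum_{i\in I}\mathbb EX_i^2\le\sigma^2,\qquad \sum_{i\in J}\mathbb EX_i^2\le\tau^2\ \text{ for every set $J\subset I$ of $n$ consecutive integers.} \tag{2}$$

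*Then*

$$\big(\mathbb E\|T\|^2\big)^{1/2}\le\sigma+C\tau\sqrt{\log n}, \tag{3}$$

*and for every $\varepsilon\in(0,1)$,*

$$\mathbb P\Big(\big\|T^\top T-|X|^2\,\mathrm{Id}_n\big\|>\varepsilon\sigma^2\Big)\le \frac{C\tau^2\log n}{\varepsilon^2\sigma^2}. \tag{4}$$

*In particular, if $\mathbb EX_i^2\le1$ for all $i$, then $\mathbb E\|T\|\le\sqrt N+C\sqrt{n\log n}$.*

Suppose that all variances equal one and $n\log n/N\to0$. By (4), $\|N^{-1}T^\top T-\mathrm{Id}_n\|\to0$ in probability *if and only if* $|X|^2/N\to1$ in probability. The latter holds whenever the $X_i^2$ are uniformly integrable. Thus Theorem 1.1 contains both assertions of the main theorem of [2].

For identically distributed entries the first moment suffices, and the estimate becomes two-sided.

**Theorem 1.2.** *Let $(X_i)_{i\in\mathbb Z}$ be i.i.d., integrable and centered, and put $s(k)=\mathbb E|X_1+\dots+X_k|$. Then*

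$$\mathbb E\|T\|\asymp s(N)+\sqrt{\frac nN}\,\log n\cdot s\Big(\Big\lceil\frac N{\log n}\Big\rceil\Big). \tag{5}$$

The constants in (5) do not depend on the distribution. The last theorem shows that, with a random normalization, the isometry property needs no moments at all.

**Theorem 1.3.** *Let $(X_i)_{i\in I}$ be i.i.d. with an arbitrary law or, more generally, exchangeable. Put $\bar X=M^{-1}\sum_{i\in I}X_i$ and $X^\circ=(X_i-\bar X)_{i\in I}$. For every $\varepsilon\in(0,1)$, with probability at least $1-Cn\log n/(\varepsilon^2N)$,*

$$(1-\varepsilon)|X^\circ|\,|x|\le|T(X^\circ)x|\le(1+\varepsilon)|X^\circ|\,|x|\qquad\text{for all }x\in\mathbb R^n. \tag{6}$$

*If the $X_i$ are i.i.d. and symmetric, the same statement holds with $X$ in place of $X^\circ$.*

The three theorems are proved in Sections 2, 3 and 4. The standard tools are stated in the Appendix.

**On the sharpness of the estimates.** For Rademacher entries $s(k)\asymp\sqrt k$, so (5) gives $\mathbb E\|T\|\asymp\sqrt N+\sqrt{n\log n}$, as observed in [2]. Together with (3) and the Paley–Zygmund inequality, this shows that the isometry property fails with probability at least $c$ when $N\le cn\log n$.

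For fixed $\varepsilon$, the failure probability in Theorem 1.3 is optimal up to the factor $\log n$. Indeed, let $N\ge3n$ and let $X$ be a random permutation of $(1,-1,0,\dots,0)$. With probability at least $cn/N$ both nonzero entries lie in $\{0,\dots,N-n\}$, at a distance $h<n$ from each other. Then $x=e_1-e_{1+h}$ satisfies $|Tx|^2=\frac32|X|^2|x|^2$. We do not claim that the dependence on $\varepsilon$ is optimal.

**Additional remarks.** In [2] the order of $\|T\|$ is attained either by one column or by one square submatrix. By Theorem 1.2 this can fail when the variance is infinite. For symmetric $\alpha$-stable entries, $1<\alpha<2$, we have $s(k)=k^{1/\alpha}s(1)$, and hence

$$\mathbb E\|T\|\asymp s(1)\,N^{1/\alpha}\Big(1+\sqrt{n/N}\,(\log n)^{1-1/\alpha}\Big).$$

For $n\ll N\ll n(\log n)^{2-2/\alpha}$ this has larger order than both the expected length of a column and the expected norm of a contiguous $n\times n$ submatrix.

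The centering in Theorem 1.2 is no restriction. For any integrable i.i.d. entries, Jensen's inequality and the triangle inequality give $\mathbb E\|T\|\asymp\sqrt{Nn}\,|\mathbb EX_0|+\mathbb E\|T-\mathbb ET\|$.

Theorem 1.1 also removes the higher moments from the limit theorem of [12] in the i.i.d. case. Theorem 1 there states that, in the range of $N/n$ mentioned above, $\|T\|/\sqrt{n\log N}-\gamma(N/n)\to0$ in probability, for an explicit bounded function $\gamma$. Given i.i.d. centered entries of variance one, write each as the sum of a bounded centered variable and a centered remainder of variance $\delta^2$, with $\delta$ arbitrarily small. By (3), in this range the remainders change the norm by at most $C\delta\sqrt{n\log N}$ in $L_1$. Applying [12] to the rescaled bounded parts and letting $\delta\to0$ gives the same convergence under finite variance alone.

## 2 Proof of Theorem 1.1

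As in [2], we pass to a convolution matrix and treat its Gram matrix as a chaos of order two. The reduction to trigonometric polynomials and the use of blocks and of the Hanson–Wright inequality also follow [2, 9]. The argument of [2] needs $p>2$ to control the maximum over all blocks of the sum of the $X_i^2$ in a block. We avoid this maximum by setting aside the largest coefficients of each block. Separating large from small coefficients is familiar from the theory of Rademacher sums [11]. What we add is the selection rule of Lemma 2.2.

Extend vectors $x\in\mathbb R^n$ by zero to $\mathbb Z$, and define $A_i\colon\mathbb R^n\to\ell_2(\mathbb Z)$ by $(A_ix)_k=x_{k-i}$. Each $A_i$ is an isometry, so $\|A_i^\top A_j\|\le1$. Moreover $A_i^\top A_j=0$ when $|i-j|\ge n$. For $a\in\mathbb R^I$ set

$$\Gamma(a)=\sum_{i\in I}a_iA_i,\qquad H(a)=\Gamma(a)^\top\Gamma(a)-|a|^2\,\mathrm{Id}_n=\sum_{0<|i-j|<n}a_ia_jA_i^\top A_j .$$

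The matrix $T(a)$ consists of rows $1,\dots,N$ of $\Gamma(a)$. Therefore

$$\|T(a)\|^2\le\|\Gamma(a)\|^2\le|a|^2+\|H(a)\|. \tag{7}$$

Let $a^-$ and $a^+$ be obtained from $a$ by keeping its first, respectively last, $n$ coordinates and setting the others to zero. The rows of $\Gamma(a)$ with index $k\le0$ are rows of $\Gamma(a^-)$, and those with $k>N$ are rows of $\Gamma(a^+)$. Applying (7) to $a^\pm$ we get

$$\big\|T(a)^\top T(a)-|a|^2\,\mathrm{Id}_n\big\|\le\|H(a)\|+D(a),\qquad D(a):=\sum_{\pm}\big(|a^\pm|^2+\|H(a^\pm)\|\big). \tag{8}$$

The theorem rests on the following estimate.

**Proposition 2.1.** *If $(X_i)_{i\in I}$ are independent, centered and satisfy (2), then*

$$\mathbb E\|H(X)\|^2\le C\big(\sigma^2\tau^2\log n+\tau^4\log^2n\big).$$

We first prove the selection rule.

**Lemma 2.2.** *Let $(Y_i)_{i\in B}$ be finitely many independent nonnegative random variables with $\sum_i\mathbb EY_i\le1$. There is a random set $L\subset B$, a measurable function of $(Y_i)_{i\in B}$, such that $\sum_{i\in B\setminus L}Y_i\le3$ always, and*

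$$\mathbb E\,(1+|L|^2)\prod_{i\in S}Y_i\le C\prod_{i\in S}\mathbb EY_i\qquad\text{for every } S\subset B \text{ with } |S|\le2 .$$

*Proof.* Put $h(k)=\sum_{i\in B}\min(kY_i,1)$. Let $\nu$ be the smallest positive integer with $h(\nu)\le3\nu$, which exists because $h\le|B|$. Define $L=\{i:\nu Y_i>1\}$. Then

$$|L|+\nu\sum_{i\in B\setminus L}Y_i=h(\nu)\le3\nu .$$

This gives the first assertion, as well as $1+|L|^2\le10\nu^2$.

Fix $S$ with $|S|\le2$. Since $e^u\le1+2u$ on $[0,1]$, for every integer $k\ge0$ we have

$$\mathbf 1_{\{\nu>k\}}\le e^{h(k)-3k}\le e^{2-3k}\prod_{i\in B\setminus S}(1+2kY_i).$$

By independence,

$$\mathbb E\,\mathbf 1_{\{\nu>k\}}\prod_{i\in S}Y_i\le e^{2-3k}e^{2k}\prod_{i\in S}\mathbb EY_i=e^{2-k}\prod_{i\in S}\mathbb EY_i .$$

The lemma follows from the identity $\nu^2=\sum_{k\ge0}(2k+1)\mathbf 1_{\{\nu>k\}}$. □

*Proof of Proposition 2.1.* Let $(\eta_i)$ be independent Rademacher variables, independent of $X$. By Proposition 5.1(c) it is enough to estimate $\mathbb E\|H(a)\|^2$ for $a_i=\eta_iX_i$.

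For a unit vector $x\in\mathbb R^n$, let $\mu_x$ be the probability measure on $[0,2\pi]$ with density $\frac1{2\pi}|\sum_lx_le^{\mathrm ilt}|^2$. Then

$$\langle A_jx,A_ix\rangle=\int\cos((i-j)t)\,d\mu_x(t),$$

and this vanishes when $|i-j|\ge n$.

Let $B_k=I\cap[kn,(k+1)n)$ for $k\in\mathbb Z$. Consider the following three partitions of $I$, with empty sets discarded:

$$\mathcal P_0=\{B_k\}_k,\qquad\mathcal P_1=\{B_{2k}\cup B_{2k+1}\}_k,\qquad\mathcal P_2=\{B_{2k-1}\cup B_{2k}\}_k .$$

For each of them put

$$Q_{\mathcal P}(t)=\sum_{B\in\mathcal P}\ \sum_{i,j\in B,\ i\ne j}\eta_i\eta_jX_iX_j\cos((i-j)t).$$

The combination $Q_{\mathcal P_1}+Q_{\mathcal P_2}-Q_{\mathcal P_0}$ counts exactly once each pair $i\neq j$ lying in the same or in neighbouring sets $B_k$. All remaining pairs have $|i-j|\ge n$. Hence

$$\langle H(a)x,x\rangle=\int\big(Q_{\mathcal P_1}+Q_{\mathcal P_2}-Q_{\mathcal P_0}\big)\,d\mu_x .$$

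As $H(a)$ is symmetric,

$$\|H(a)\|\le\sum_{r=0}^2\sup_t|Q_{\mathcal P_r}(t)|. \tag{9}$$

Fix one of the partitions, call it $\mathcal P$, and write $Q=Q_{\mathcal P}$. Every $B\in\mathcal P$ satisfies $\sum_{i\in B}\mathbb EX_i^2\le2\tau^2$. Lemma 2.2, applied to $Y_i=X_i^2/(2\tau^2)$, provides sets $L_B\subset B$, depending only on $X$, with

$$\sum_{i\in B\setminus L_B}X_i^2\le6\tau^2. \tag{10}$$

Define

$$U=\sum_{B\in\mathcal P}(1+|L_B|)\sum_{i\in B}X_i^2,\qquad W=\sum_{B\in\mathcal P}|L_B|^2\sum_{i,j\in B,\ i\ne j}X_i^2X_j^2 .$$

The second part of the lemma gives

$$\mathbb EU\le C\sigma^2,\qquad\mathbb EW\le C\sum_{B\in\mathcal P}\Big(\sum_{i\in B}\mathbb EX_i^2\Big)^2\le C\sigma^2\tau^2. \tag{11}$$

Now condition on $X$, fix $t$ and $p\ge2$, and let $\|\cdot\|_p$ be the $L_p$ norm with respect to the signs. Write $Q(t)=Q'+2Q''+Q'''$. Here $Q'$ collects the pairs with both indices in $B\setminus L_B$, $Q''$ those with $i\in B\setminus L_B$ and $j\in L_B$, and $Q'''$ those with both indices in $L_B$.

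The matrix of the quadratic form $Q'$ is block diagonal. Its block indexed by $B$ has Hilbert–Schmidt norm at most $\sum_{i\in B\setminus L_B}X_i^2$. By (10), the whole matrix has operator norm at most $6\tau^2$ and squared Hilbert–Schmidt norm at most $6\tau^2|X|^2\le6\tau^2U$. Proposition 5.2(b) yields

$$\|Q'\|_p^2\le C(p\tau^2U+p^2\tau^4).$$

For $Q''$, condition further on the signs indexed by $\bigcup_BL_B$. What remains is a Rademacher sum whose squared coefficients add up to at most

$$\sum_B\sum_{i\in B\setminus L_B}X_i^2\Big(\sum_{j\in L_B}|X_j|\Big)^2\le6\tau^2\sum_B|L_B|\sum_{j\in B}X_j^2\le6\tau^2U .$$

By Proposition 5.2(a), $\|Q''\|_p^2\le Cp\tau^2U$.

Finally, $Q'''$ is a sum over $B$ of independent centered variables. The term indexed by $B$ is bounded in absolute value by

$$\sum_{i,j\in L_B,\ i\ne j}|X_iX_j|\le|L_B|\Big(\sum_{i,j\in B,\ i\ne j}X_i^2X_j^2\Big)^{1/2}.$$

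Proposition 5.2(a) gives $\|Q'''\|_p^2\le CpW$.

The trigonometric polynomial $Q$ has degree at most $2n$. Take the set $G$ of $13n$ points from Proposition 5.3 and put $p=\log(13n)$, so that $2\le p\le C\log n$. Then

$$\mathbb E_\eta\sup_t|Q(t)|^2\le4\Big(\sum_{t\in G}\|Q(t)\|_p^p\Big)^{2/p}\le C\big(p\tau^2U+p^2\tau^4+pW\big).$$

Integrating over $X$ and using (11) and (9) completes the proof. □

*Conclusion of the proof of Theorem 1.1.* By (7) and Proposition 2.1,

$$\mathbb E\|T\|^2\le\sigma^2+C\sigma\tau\sqrt{\log n}+C\tau^2\log n,$$

which implies (3). If $\mathbb EX_i^2\le1$, we may take $\sigma=\sqrt M\le\sqrt N+\sqrt n$ and $\tau=\sqrt n$. This gives the last assertion.

To prove (4), put $\vartheta=\tau^2\log n/\sigma^2$. We may assume $\vartheta\le1$. Apply Proposition 2.1 to $X$, and also to $X^\pm$, for which (2) holds with $\tau$ in place of $\sigma$. We obtain

$$\mathbb E\|H(X)\|^2\le C\vartheta\sigma^4,\qquad\mathbb ED(X)\le C\vartheta\sigma^2. \tag{12}$$

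By (8) and Markov's inequality, the probability in (4) is at most

$$\mathbb P\big(\|H(X)\|>\varepsilon\sigma^2/2\big)+\mathbb P\big(D(X)>\varepsilon\sigma^2/2\big)\le C\vartheta/\varepsilon^2. \qquad\square$$

## 3 Proof of Theorem 1.2

We may assume $\mathbb P(X_0\ne0)>0$. It is convenient to replace $s$ by the $K$-function of Klass [6]. Let

$$\phi(x)=\max(-1,\min(x,1)),\qquad\psi(x)=x\phi(x)=\min(x^2,|x|).$$

For $y>0$, let $K(y)$ be the unique $\lambda>0$ with $\mathbb E\psi(X_0/\lambda)=1/y$. The definition gives

$$\mathbb EX_0^2\mathbf 1_{\{|X_0|\le K(y)\}}\le\frac{K(y)^2}y,\qquad\mathbb E|X_0|\mathbf 1_{\{|X_0|>K(y)\}}\le\frac{K(y)}y. \tag{13}$$

Since $N/\log n\ge1$, Proposition 5.4 shows that (5) is equivalent to

$$\mathbb E\|T\|\asymp K(N)+\sqrt{n/N}\,\log n\cdot K(N/\log n). \tag{14}$$

Multiplying the $X_i$ by independent random signs leaves $K$ unchanged. By Proposition 5.1(a), it changes $\mathbb E\|T\|$ by a factor of at most 2. We therefore assume throughout this section that the $X_i$ are symmetric.

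The lower bound uses the following inequality of Salem–Zygmund type (cf. [14, 8]). We prove it by testing against a Riesz product, a classical device for lacunary series [17], here with random coefficients.

**Proposition 3.1.** *Let $m$ be a positive integer and let $u>0$ satisfy $e^u\le m/8$. Then*

$$\mathbb E\sup_t\Big|\sum_{k=1}^mX_k\cos kt\Big|\ge\frac u4\,K(m/u).$$

*Proof.* Put $\lambda=K(m/u)$ and $\theta_k=\phi(X_k/\lambda)$. The $\theta_k$ are independent, centered and bounded by one. Moreover $X_k\theta_k\ge0$ and

$$b:=\mathbb EX_k\theta_k=\frac{\lambda u}m,\qquad\rho:=\mathbb E\theta_k^2\le\mathbb E\psi(X_k/\lambda)=\frac um .$$

Integrals below are taken with respect to the normalized Lebesgue measure on $[0,2\pi]$. Define

$$P(t)=\sum_{k=1}^mX_k\cos kt,\qquad F=\sup_t|P(t)|,\qquad R_k(t)=\prod_{j=1}^k(1+\theta_j\cos jt),\qquad R_0=1 .$$

By independence, $\mathbb EP(t)R_m(t)=b\sum_{k\le m}\cos^2kt$. Since $R_m\ge0$,

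$$\mathbb E\Big(F\int R_m\Big)\ge\mathbb E\int PR_m=\frac{bm}2. \tag{15}$$

On the other hand,

$$\int R_m=1+\sum_{k=1}^m\theta_kd_k,\qquad d_k:=\int R_{k-1}(t)\cos kt,$$

and $d_k$ depends only on $X_1,\dots,X_{k-1}$. Let $F_k$ be defined like $F$, with $X_k$ replaced by zero. Then $\mathbb EF_k\theta_kd_k=0$ and $|F-F_k|\le|X_k|$, so $\mathbb EF\theta_kd_k\le b\,\mathbb E|d_k|$. With (15) this gives

$$\mathbb EF\ge b\Big(\frac m2-\sum_{k=1}^m\mathbb E|d_k|\Big). \tag{16}$$

For $S\subset\{1,\dots,m\}$ let $f_S(t)=\prod_{j\in S}\cos jt$. Expand $R_{k-1}$ and use the orthogonality of the products $\prod_{j\in S}\theta_j$. Then apply Bessel's inequality to each $f_S$, noting that $|f_S|\le1$. This gives

$$\sum_{k=1}^m\mathbb Ed_k^2\le\sum_{S\subset\{1,\dots,m\}}\rho^{|S|}\sum_{k=1}^m\Big(\int f_S(t)\cos kt\Big)^2\le\frac{(1+\rho)^m}2\le\frac{e^u}2\le\frac m{16}.$$

By the Cauchy–Schwarz inequality $\sum_k\mathbb E|d_k|\le m/4$. Now (16) yields $\mathbb EF\ge bm/4=\lambda u/4$. □

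*The lower bound in (14).* The first column of $T$ and Proposition 5.4 give $\mathbb E\|T\|\ge K(N)/\sqrt2$. For $n<576$ the second term in (14) is at most $CK(N)$, so we may assume $n\ge576$.

Let $w_k$ be the number of positions $(i,j)$ of $T$ with $i-j=k$. From the identity $\cos((i-j)t)=\cos it\cos jt+\sin it\sin jt$ and the Cauchy–Schwarz inequality,

$$\Big|\sum_{k\in I}w_kX_k\cos kt\Big|=\Big|\sum_{i,j}T_{ij}\cos((i-j)t)\Big|\le\sqrt{Nn}\,\|T\|.$$

Put $m=\lfloor N/2\rfloor$. For $1\le k\le m$ we have $w_k=\min(n,N-k)\ge n/2$. The contraction principle, Proposition 5.1(b), therefore gives

$$\mathbb E\|T\|\ge\frac12\sqrt{\frac nN}\ \mathbb E\sup_t\Big|\sum_{k=1}^mX_k\cos kt\Big|.$$

Take $u=\frac12\log n$. Since $m\ge N/3$, we have $e^u=\sqrt n\le n/24\le m/8$ and $K(m/u)\ge\frac23K(N/\log n)$. Proposition 3.1 now gives

$$\mathbb E\|T\|\ge\frac1{24}\sqrt{n/N}\,\log n\cdot K(N/\log n). \qquad\square$$

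*The upper bound in (14).* Put $\ell=1+\log n$, $\lambda=K(N/\ell)$ and $\Lambda=K(N)$, so that $\lambda\le\Lambda$. Decompose $X=X'+X''+X'''$, where

$$X_i'=X_i\mathbf 1_{\{|X_i|\le\lambda\}},\qquad X_i''=X_i\mathbf 1_{\{\lambda<|X_i|\le\Lambda\}},\qquad X_i'''=X_i\mathbf 1_{\{|X_i|>\Lambda\}}.$$

The variables $X_i'$ are centered. By (13) their variance is at most $\min(\Lambda^2/N,\lambda^2\ell/N)$. Theorem 1.1 with $\sigma^2=2\Lambda^2$ and $\tau^2=n\lambda^2\ell/N$ gives

$$\mathbb E\|T(X')\|\le\sqrt2\,\Lambda+C\sqrt{n/N}\,\ell\lambda .$$

Again by (13), $\mathbb E(X_i'')^2\le\Lambda^2/N$ and $\mathbb E|X_i''|\le\lambda\ell/N$. So (7) and independence give

$$\mathbb E\|T(X'')\|^2\le\mathbb E|X''|^2+\sum_{0<|i-j|<n}\mathbb E|X_i''|\,\mathbb E|X_j''|\le2\Lambda^2+4\,\frac nN\,\ell^2\lambda^2 .$$

Lastly, $\mathbb E\|T(X''')\|\le\sum_{i\in I}\mathbb E|X_i'''|\le2\Lambda$. Since $\ell\le3\log n$ and $\lambda\le K(N/\log n)$, these three estimates prove the upper bound. □

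## 4 Proof of Theorem 1.3

We compare a random permutation with an independent sample, to which Proposition 2.1 applies. For sums, a comparison of this kind is due to Hoeffding [5]. We need a version for products of pairs that keeps track of positions.

**Proposition 4.1.** *Let $M\ge4$, and let $a\in\mathbb R^I$ satisfy $\sum_ia_i=0$ and $|a|=1$. One can define on a common probability space a uniform random permutation $\pi$ of $I$ and independent centered variables $(Y_i)_{i\in I}$ of variance $1/M$ with the following property. For some number $q\ge e^{-2}/2$ and all $i\ne j$, writing $X_i=a_{\pi(i)}$,*

$$\big|\mathbb E(Y_iY_j\mid\pi)-qX_iX_j\big|\le C\Big(\frac{X_i^2+X_j^2}M+\frac1{M^2}\Big).$$

*Proof.* Let $g\colon I\to I$ be a uniform random map and put $Y_i=a_{g(i)}$. These variables are independent and centered, with variance $1/M$. For each $v\in g(I)$ choose a representative $r(v)$ uniformly from $g^{-1}(v)$, independently for different $v$. Then choose $\pi$ uniformly among the permutations with $\pi(r(v))=v$ for all $v\in g(I)$.

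Put $f=r\circ g$. Then $f\circ f=f$ and $g=\pi\circ f$, so $Y_i=X_{f(i)}$. Let $\pi_0$ be a permutation, and let $f_0$ be an idempotent map whose nonempty fibres have sizes $m_1,\dots,m_d$. By construction,

$$\mathbb P(\pi=\pi_0,\ f=f_0)=\frac1{M^M\,m_1\cdots m_d\,(M-d)!}.$$

Consequently $\pi$ is uniform and independent of $f$, and the law of $f$ is invariant under conjugation by permutations.

In particular, $q=\mathbb P(f(i)=i,\ f(j)=j)$ is the same for all $i\ne j$. This event occurs whenever $\{i\}$ and $\{j\}$ are both fibres of $g$. Hence

$$q\ge(1-1/M)(1-2/M)^{M-2}\ge e^{-2}/2 .$$

Fix $i\ne j$ and put $J=I\setminus\{i,j\}$, so that $\sum_{k\in J}X_k=-(X_i+X_j)$. We compute $\mathbb E(Y_iY_j\mid\pi)$ by averaging $X_{f(i)}X_{f(j)}$ over $f$. If $f(i)\ne f(j)$, idempotence forces $f(i)\ne j$ and $f(j)\ne i$. So there are four cases, and in each the values falling in $J$ are uniformly distributed, by conjugation invariance.

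- The case $f(i)=i$, $f(j)=j$ contributes $qX_iX_j$.
- The case $f(i)=f(j)$ has probability $\mathbb P(g(i)=g(j))=1/M$. It contributes at most $M^{-1}\big(X_i^2+X_j^2+(M-2)^{-1}\big)$.
- If $f(i)=i$ and $f(j)\in J$, the conditional mean is $-X_i(X_i+X_j)/(M-2)$. The same holds with $i$ and $j$ exchanged.
- If $f(i)$ and $f(j)$ are distinct elements of $J$, the conditional mean is
$$\frac{(X_i+X_j)^2-\sum_{k\in J}X_k^2}{(M-2)(M-3)},$$
which is at most $C/M^2$ in absolute value.

Adding these contributions proves the proposition. □

*Conclusion of the proof of Theorem 1.3.* We may assume $M\ge4$ and $\vartheta:=n\log n/M\le1$, since otherwise the statement is empty for large $C$. An independent uniform permutation of the coordinates does not change the law of $X$. Apply such a permutation and condition on the original vector. If $X^\circ=0$, then (6) is trivial. Otherwise, by homogeneity, it suffices to treat $X=X^\circ=(a_{\pi(i)})_{i\in I}$ with $a$ as in Proposition 4.1.

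Let $J\subset I$, and write $X\mathbf 1_J$ for $X$ with the coordinates outside $J$ set to zero. Since $\|A_i^\top A_j\|\le1$ and $|X|=1$, Proposition 4.1 gives

$$\big\|\mathbb E\big(H(Y\mathbf 1_J)\mid\pi\big)-qH(X\mathbf 1_J)\big\|\le C\sum_{0<|i-j|<n}\Big(\frac{X_i^2+X_j^2}M+\frac1{M^2}\Big)\le\frac{Cn}M .$$

By Jensen's inequality,

$$\mathbb E\|H(X\mathbf 1_J)\|^2\le C\,\mathbb E\|H(Y\mathbf 1_J)\|^2+Cn^2/M^2 .$$

We bound the right-hand side by Proposition 2.1, with $\sigma^2=|J|/M$ and $\tau^2=n/M$. The choice $J=I$ gives $\mathbb E\|H(X)\|^2\le C\vartheta$. Taking for $J$ the first or last $n$ elements of $I$ gives $\mathbb E\|H(X^\pm)\|^2\le C\vartheta^2$. Also $\mathbb E|X^\pm|^2=n/M$.

Thus (12) holds with $\sigma=1$. As in Section 2, (8) and Markov's inequality yield

$$\mathbb P\big(\|T^\top T-\mathrm{Id}_n\|>\varepsilon\big)\le C\vartheta/\varepsilon^2,$$

which implies (6).

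Now let the $X_i$ be i.i.d. and symmetric. Conditionally on $(|X_i|)_{i\in I}$, the second moment of $\bar X$ equals $|X|^2/M^2$. So with probability at least $1-16n/(\varepsilon^2N)$ we have $\sqrt{Nn}\,|\bar X|\le\varepsilon|X|/4$. On this event

$$\|T(X)-T(X^\circ)\|=\sqrt{Nn}\,|\bar X|\le\frac\varepsilon4|X|,\qquad0\le|X|-|X^\circ|\le\sqrt M\,|\bar X|\le\frac\varepsilon4|X|,$$

where we used $M\le Nn$. Combining this with (6) for $\varepsilon/4$ proves the last assertion. □

## 5 Appendix

This section states the known facts used above. Here $(\eta_i)$ is a sequence of independent Rademacher variables, independent of all other variables, and all sums are finite.

**Proposition 5.1.** *Let $X_i$ be independent centered random variables, and let $v_i,v_{ij}$ belong to a normed space.*

*(a)* $\frac12\mathbb E\|\sum_i\eta_iX_iv_i\|\le\mathbb E\|\sum_iX_iv_i\|\le2\,\mathbb E\|\sum_i\eta_iX_iv_i\|$.

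*(b) If the $X_i$ are symmetric and $\beta_i\in[-1,1]$, then* $\mathbb E\|\sum_i\beta_iX_iv_i\|\le\mathbb E\|\sum_iX_iv_i\|$.

*(c)* $\mathbb E\|\sum_{i\ne j}X_iX_jv_{ij}\|^2\le16\,\mathbb E\|\sum_{i\ne j}\eta_i\eta_jX_iX_jv_{ij}\|^2$.

For (a) and (b) see Lemma 6.3 and Theorem 4.4 in [7]. Part (c) is obtained as in [2, Proposition 4.4]. The squared norm is a convex function of each $X_i$ separately, and $\mathbb E\varphi(X_i)\le\mathbb E\varphi(2\eta_iX_i)$ for convex $\varphi$. One applies this inequality to each coordinate in turn.

Next come the inequalities of Hoeffding [5] and of Hanson and Wright [4, 16], in moment form.

**Proposition 5.2.** *Let $p\ge2$.*

*(a) If $Z_i$ are independent and centered with $|Z_i|\le b_i$, then* $\|\sum_iZ_i\|_p\le C\sqrt p\,(\sum_ib_i^2)^{1/2}$.

*(b) If $A=(a_{ij})$ is a real square matrix with zero diagonal, then* $\|\sum_{i,j}a_{ij}\eta_i\eta_j\|_p\le C(\sqrt p\,\|A\|_{HS}+p\|A\|)$.

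**Proposition 5.3.** *Let $G$ consist of $13n$ equally spaced points of $\mathbb R/2\pi\mathbb Z$. Every real trigonometric polynomial $Q$ of degree at most $2n$ satisfies $\sup_t|Q(t)|\le2\max_{t\in G}|Q(t)|$.*

This follows from Bernstein's inequality $\sup|dQ/dt|\le2n\sup|Q|$ (see [17]), because every point lies within $\pi/(13n)$ of $G$ and $2\pi/13<1/2$.

The last proposition is due to Klass [6], up to the values of the constants. We include the short proof.

**Proposition 5.4.** *Let $X_i$ be i.i.d., integrable, centered and not almost surely zero. The function $K$ of Section 3 is well defined, and $K(y)\le K(zy)\le zK(y)$ for $y>0$ and $z\ge1$. For every integer $k\ge1$,*

$$\frac{K(k)}{\sqrt2}\le\mathbb E\Big(\sum_{i=1}^kX_i^2\Big)^{1/2}\le2K(k),\qquad s(k)\asymp K(k).$$

*Proof.* The map $\lambda\mapsto\mathbb E\psi(X_0/\lambda)$ is continuous and decreases strictly from $\infty$ to $0$. Together with $\psi(x/z)\le\psi(x)/z$, this proves the first statement.

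The upper bound $2K(k)$ follows by splitting each $X_i$ at level $K(k)$ and using (13). For the lower bound put $\theta_i=\phi(X_i/K(k))$. Then $X_i\theta_i\ge0$, $\mathbb EX_i\theta_i=K(k)/k$ and $\mathbb E\theta_i^2\le1/k$. By the Cauchy–Schwarz inequality and $|\theta_i|\le1$,

$$\Big(\sum_{i\le k}X_i^2\Big)^{1/2}\ge\sum_{i\le k}X_i\theta_i\Big(1+\sum_{j\le k,\ j\ne i}\theta_j^2\Big)^{-1/2}.$$

By independence and Jensen's inequality, the right-hand side has expectation at least $K(k)/\sqrt2$. Finally, $s(k)\asymp\mathbb E(\sum_{i\le k}X_i^2)^{1/2}$ by Proposition 5.1(a) and Khintchine's inequality. □
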